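# One cut for two criteria: the ratio 2 − √2 for MAX-CUT instances with small degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bi-criteria weighted MAX-CUT problem some cut always reaches half of both optima, and a triangle shows that 1/2 cannot be raised. We ask what becomes of this barrier when no vertex carries more than a fraction $\delta$ of either criterion. As $\delta\to0$, the pairs of ratios $(\alpha,\beta)$ that a single cut can guarantee are exactly those with $2\alpha-1\le(1-\beta)^2$ and $2\beta-1\le(1-\alpha)^2$. The best common ratio is therefore $2-\sqrt2\approx0.586$. On the same instances, a deterministic polynomial-time algorithm achieves $0.554-2\sqrt\delta$. It rests on a randomized algorithm for arbitrary instances, whose expected ratio is $0.608$ for two criteria and exceeds $1/2$ for every fixed number of criteria. If only the individual edge weights are assumed to be small, the best limiting ratio of a single cut lies between $0.516$ and $0.547$.

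*Keywords:* Multicriteria optimization; Simultaneous MAX-CUT; Ideal point; Approximation algorithm

## 1. Introduction

A cut of a graph $G=(V,E)$ splits $V$ into two parts, and MAX-CUT asks for a cut whose crossing edges have the largest total weight. The problem is NP-hard [6], and the algorithm of Goemans and Williamson [5] approximates it within $0.878$.

In the *bi-criteria* version each edge has a weight and a length, and one cut is compared with the two separate optima. Angel, Bampis and Gourvès [1] proved that one of three cuts (an optimum for each criterion, and their symmetric difference) has ratio $1/2$ on both criteria. They showed on a triangle that this is best possible. In polynomial time they obtained $0.439$ deterministically and about $0.543$ in expectation.

The triangle is hard because its vertices cannot be divided. If each vertex is replaced by many copies, the copies can be shared between the two sides, and the same example has a cut of ratio $3/4$. This suggests the question studied here: *what can a single cut guarantee when no vertex matters much?* One might expect either $1/2$ again, because of a better example, or the value $2/3$ reached by probability distributions over cuts. The answer is $2-\sqrt2$, and we determine the whole trade-off between the two ratios.

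The closest earlier result is due to Kühn and Osthus [8]. They showed that a fixed number of graphs on one vertex set have a common cut containing $m_i/2-O(\sqrt{m_i})$ of the $m_i$ edges of each. Measured against the optima, this gives $1/2-o(1)$. We know of no earlier guarantee above $1/2$ for a single cut on instances with small degrees. Bhangale, Kopparty and Sachdeva [3] and Bhangale et al. [2] approximate a vector of target values that is promised to be feasible, the latter within $0.878$. Their theorems do not say which targets are feasible. Combined with our existence theorem, [2] would give $0.514$ in polynomial time, whereas we obtain $0.554$.

For distributions over cuts, existence is well understood. Du et al. [4] treat the wider class of symmetric submodular criteria. With $r$ criteria the best expected ratio is $2^{r-1}/(2^r-1)$, attained by the symmetric difference of a random non-empty set of the $r$ optimal cuts (for $r=2$ see also [7, Proposition 2.7]). Replacing the optimal cuts by those of [5] gives $0.585$ for $r=2$, $0.502$ for $r=3$ and less than $1/2$ for $r\ge4$. We obtain $0.608$, $0.545$, and more than $1/2$ for every fixed $r$. Whether $1/2$ can be exceeded in polynomial time with three or more criteria was asked in [1].

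Section 2 fixes the notation. Section 3 determines the trade-off for small degrees. Sections 4 and 5 give the randomized and the deterministic polynomial-time algorithms. Section 6 replaces the hypothesis on degrees by one on edge weights, and Section 7 lists what remains open.

## 2. Formalization and notation

Each edge $e$ of a simple graph $G=(V,E)$ has a weight $w_e\ge0$ and a length $l_e\ge0$. The totals $w(E)$ and $l(E)$ are positive. A *cut* is a vector $x\in\{-1,1\}^V$, and a *fractional cut* is a vector $x\in[-1,1]^V$. For both we put
$$W(x)=\sum_{uv\in E}w_{uv}\frac{1-x_ux_v}{2},\qquad L(x)=\sum_{uv\in E}l_{uv}\frac{1-x_ux_v}{2}.$$
Their maxima over cuts are $OPT_W\ge w(E)/2$ and $OPT_L\ge l(E)/2$. A cut $x$ is *$(\alpha,\beta)$-approximate* if $W(x)\ge\alpha\,OPT_W$ and $L(x)\ge\beta\,OPT_L$.

A vertex is *$\delta$-light* if its incident edges have total weight at most $\delta w(E)$ and total length at most $\delta l(E)$. An instance is *$\delta$-spread* if all its vertices are $\delta$-light. Light vertices can be rounded by the second moment argument used in [8,3].

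**Lemma 1.** *Let $x$ be a fractional cut such that every vertex with $|x_v|<1$ is $\delta$-light. Then some cut $x'$ satisfies $W(x')\ge W(x)-2\sqrt\delta\,OPT_W$ and $L(x')\ge L(x)-2\sqrt\delta\,OPT_L$. For rational data it can be found in deterministic polynomial time.*

**Proof.** Choose the signs $x'_v$ independently with means $x_v$, so that $W(x')$ has mean $W(x)$. The cut indicators of two edges are independent unless the edges share a vertex with $|x_v|<1$, and their covariance is always at most $1/4$. Writing $d_v$ for the weighted degree,
$$\operatorname{Var}W(x')\le\frac14\sum_{v:\,|x_v|<1}d_v^2\le\frac\delta2\,w(E)^2 .$$
The same holds for $L$. Hence
$$\Big(\frac{W(x')-W(x)}{w(E)}\Big)^2+\Big(\frac{L(x')-L(x)}{l(E)}\Big)^2$$
has expectation at most $\delta$. It is a polynomial of degree at most four in $x'$, so the method of conditional expectations finds a cut where it is at most $\delta$. Finally, $w(E)\le2\,OPT_W$ and $l(E)\le2\,OPT_L$. □

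## 3. The exact trade-off for small degrees

Let
$$\mathcal R=\{(\alpha,\beta)\in[0,1]^2:\ 2\alpha-1\le(1-\beta)^2,\ \ 2\beta-1\le(1-\alpha)^2\}.$$
The algorithm **Blend** (Table 1) calls a mono-criterion algorithm **Al** to build the three cuts used in [1]. It then searches among their linear combinations.

**Table 1.** The algorithm **Blend**

| | |
|---|---|
| Input | A $\delta$-spread instance, a pair $(\alpha,\beta)\in\mathcal R$, and **Al** |
| Step 1 | Run **Al** on $w$ to get a cut $R$, and on $l$ to get a cut $S$ |
| Step 2 | Put $T_v=R_vS_v$ for all $v$, and $N=\lceil3/\sqrt\delta\,\rceil$ |
| Step 3 | List all $x=aR+bS+cT$ with $a,b,c\in\frac1N\mathbb Z$ and $\lvert a\rvert+\lvert b\rvert+\lvert c\rvert\le1$ |
| Step 4 | Keep one that maximizes $\min\{(W(x)-\alpha W(R))/w(E),\ (L(x)-\beta L(S))/l(E)\}$ |
| Step 5 | Round it by Lemma 1 |

**Theorem 1.** *Let $(\alpha,\beta)\in\mathcal R$. If **Al** is a deterministic $\gamma$-approximation algorithm for MAX-CUT, then **Blend** returns a $(\gamma\alpha-4\sqrt\delta,\ \gamma\beta-4\sqrt\delta)$-approximate cut on every $\delta$-spread instance.*

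The proof uses two lemmas, the first of which is purely numerical. Put $m_0=\sqrt2-1$ and $\theta=3-2\sqrt2$, so that $m_0^2=1-2m_0=\theta$.

**Lemma 2.** *Let $m\in[m_0,1]$, $t=1-2m$ and $X,Y\in[-1,1]$. At least one of the following systems has a solution in $[0,1]$:*
$$\begin{array}{lll}
\text{(A)}& X(1-2p)\ge t, & p^2+Y(1-p)^2\ge m^2;\\[2pt]
\text{(B)}& p^2+X(1-p)^2\ge t,\quad & Y(1-2p)\ge m^2;\\[2pt]
\text{(C)}& (1-q)^2-Xq^2\ge t, & q^2-Y(1-q)^2\ge m^2.
\end{array}$$

**Proof.** If $Y\le0$, then $q=m$ solves (C). If $Y>0$ and $t\le0$, then $p=m$ solves (A). So assume $Y>0$ and $0<t\le\theta$.

*Case 1: $X\ge t$.* We show that (A) or (C) is solvable. Choose $p\in[0,m]$ and $q\in[m,1)$ with
$$X(1-2p)=t,\qquad(1-q)^2-Xq^2=t. \tag{1}$$
Both exist by continuity. Put
$$P=\frac p{1-p},\qquad Q=\frac q{1-q},\qquad z=\frac m{1-m},\qquad\Delta=Q-P.$$
Then $0\le P\le z\le Q$ and $1/\sqrt2\le z<1$.

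Suppose that $p$ fails (A) and $q$ fails (C). This means $P^2+Y<m^2(1+P)^2$ and $Q^2-Y<m^2(1+Q)^2$. Adding, we get $\psi(P)+\psi(Q)<0$, where
$$\psi(s)=s^2-m^2(1+s)^2=2m(s-z)+(1-m^2)(s-z)^2 .$$

Equations (1) read $X=t(1+P)/(1-P)$ and $1-XQ^2=t(1+Q)^2$. Eliminating $X$ gives
$$\frac1t=1+\frac{2Q(1+\Delta)}{1-P}.$$
We also have $1/t=1+2z/(1-z)$ and $1-P=1+\Delta-Q$. Therefore
$$\frac1z-\frac1Q=k\Delta,\qquad\text{where }k=\frac1{1+\Delta}.$$
It follows that $Q=z/(1-zk\Delta)\ge z+z^2k\Delta+z^3k^2\Delta^2$. Using $2z^2\ge1$ and $k-1=-k\Delta$,
$$P+Q-2z=2(Q-z)-\Delta\ge k\Delta+zk^2\Delta^2-\Delta=(zk^2-k)\Delta^2\ge-\frac{\Delta^2}{4z}.$$
Since $(P-z)^2+(Q-z)^2\ge\Delta^2/2$ and $m/z=1-m$, we obtain
$$\psi(P)+\psi(Q)\ge\frac{\Delta^2}2\big((1-m^2)-(1-m)\big)\ge0,$$
a contradiction.

*Case 2: $X<t$ and $Y<m^2$.* Apply Case 1 with $X$ replaced by $t$. System (A) then forces $p=0$ and fails, so (C) has a solution. It remains a solution when $X$ decreases.

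*Case 3: $X<t$ and $Y\ge m^2$.* First replace both right-hand sides by $\theta$. If $X\le0$, then $q=1-m_0$ solves the modified (C). If $X>0$, apply Case 1 with $m=m_0$ and with $X$ and $Y$ exchanged, which is allowed because $Y\ge\theta$. The exchange turns (A) into (B), and turns (C) into itself with $1-q$ in place of $q$. So either the modified (C) is solvable, or $X>0$ and the modified (B) is solvable.

Let $F$ and $F^*$ be the first and second left-hand sides of this system. We move the solution until $F^*\ge m^2$, without decreasing $F+2F^*$.

- In (C) the solution has $q\ge m_0$, because $Y>0$. For $q\ge m_0$ the derivative of $F+2F^*$ is at least $2(q(3-X)-1)\ge2(m_0(3-\theta)-1)>0$. We increase $q$, noting that $F^*(1)=1$.
- In (B) the solution has $p(1-2p)\le1/8<\theta\le Y(1-2p)$, so $p<Y$. For $p<Y$ the derivative of $F+2F^*$ is at most $2p-4Y<0$. We decrease $p$, noting that $F^*(0)=Y\ge m^2$.

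If no move is needed, then $F\ge\theta\ge t$. Otherwise we stop with $F^*=m^2$ and $F\ge3\theta-2m^2$. This is at least $t$, because
$$m^2-\theta=(m-m_0)(m+m_0)\le m-m_0=(\theta-t)/2. \qquad\square$$

The second lemma holds for all instances.

**Lemma 3.** *Let $R,S$ be cuts, let $T_v=R_vS_v$, and let $(\alpha,\beta)\in\mathcal R$. Some $x=aR+bS+cT$ with $|a|+|b|+|c|\le1$ satisfies $W(x)\ge\alpha W(R)$ and $L(x)\ge\beta L(S)$.*

**Proof.** We may assume $W(R),L(S)>0$. Set to zero the weight of every edge not cut by $R$ and the length of every edge not cut by $S$. This preserves $W(R)$ and $L(S)$, and increases no value of $W$ or $L$. Scale so that $w(E)=l(E)=1$, and consider the quadratic forms
$$f(x)=2W(x)-1=-\sum w_{uv}x_ux_v,\qquad g(x)=2L(x)-1=-\sum l_{uv}x_ux_v .$$
Put $X=f(T)$ and $Y=g(T)$. An edge of positive weight has $S_uS_v=-T_uT_v$, and an edge of positive length has $R_uR_v=-T_uT_v$. Hence
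$$f(R)=1,\quad f(S)=-X,\qquad g(S)=1,\quad g(R)=-Y. \tag{2}$$

By symmetry let $\alpha\le\beta$. Then $2\alpha-1\le(1-\alpha)^2$, so $m=1-\alpha\ge m_0$. With $t=1-2m$, it suffices to find $x$ with $f(x)\ge t$ and $g(x)\ge m^2$. We treat the three systems of Lemma 2 in turn.

Suppose $p$ solves (A), and take $x=pS\pm(1-p)T$. On an edge of positive weight the mixed term $S_uT_v+T_uS_v=S_uS_v(R_u+R_v)$ vanishes. Thus $f(x)=X(1-2p)$ for both signs. The two values of $g(x)$ have mean $p^2+Y(1-p)^2$, so one sign succeeds. System (B) is handled in the same way with $x=pR\pm(1-p)T$.

Suppose $q_0$ solves (C). If $-X\ge t$ we take $S$, and if $-Y\ge m^2$ we take $R$. Assume that neither holds. For $x^\pm_q=qS\pm(1-q)R$ there are constants $\mu,\nu$ such that
$$f(x_q^\pm)=F(q)\pm\mu\,q(1-q),\qquad g(x_q^\pm)=F^*(q)\pm\nu\,q(1-q),$$
where $F(q)=(1-q)^2-Xq^2$ and $F^*(q)=q^2-Y(1-q)^2$. Both $F$ and $F^*$ are convex.

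Since $F(0)=1>t>F(1)$, there are $q_+,q_-\in(0,1)$ with $f(x^+_{q_+})=f(x^-_{q_-})=t$. Choose probabilities $\pi_+,\pi_-$, of sum 1, with
$$\pi_+q_+(1-q_+)=\pi_-q_-(1-q_-),$$
and put $\bar q=\pi_+q_++\pi_-q_-$. On averaging, the mixed terms cancel, and convexity gives
$$t\ge F(\bar q),\qquad\pi_+\,g(x^+_{q_+})+\pi_-\,g(x^-_{q_-})\ge F^*(\bar q).$$
As $F(\bar q)\le t$ and $F(1)<t$, we have $F<t$ on $(\bar q,1]$. Hence $q_0\le\bar q$. As $F^*(0)<m^2\le F^*(q_0)$, convexity gives $F^*(\bar q)\ge m^2$. So one of $x^+_{q_+}$ and $x^-_{q_-}$ succeeds. □

**Proof of Theorem 1.** Take $a,b,c$ from Lemma 3 and round them towards zero to multiples of $1/N$. Each $x_v$ changes by at most $3/N$, so $W(x)$ changes by at most $3w(E)/N\le\sqrt\delta\,w(E)$, and similarly for $L$. The point kept in Step 4 therefore has $W(x)\ge(\gamma\alpha-2\sqrt\delta)OPT_W$ and $L(x)\ge(\gamma\beta-2\sqrt\delta)OPT_L$. Lemma 1 completes the proof. □

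The region $\mathcal R$ cannot be enlarged, even for two regular bipartite graphs.

**Proposition 1.** *For every $\delta>0$ there is a $\delta$-spread instance, with weights and lengths in $\{0,1\}$, in which an $(\alpha,\beta)$-approximate cut exists only if $2\beta-1\le(1-\alpha)^2$.*

**Proof.** Take disjoint sets $A,B,C,D$ of $n$ vertices each. Give weight 1 to all pairs in $A\times C$ and in $B\times D$. Give length 1 to all pairs in $(A\cup C)\times(B\cup D)$. All other values are 0. The instance is $\frac1{2n}$-spread, and both criteria are bipartite.

Let a cut have means $a,b,c,d$ on the four sets, and let $\alpha',\beta'$ be its exact ratios. Then
$$1-\alpha'=\frac{2+ac+bd}4,\qquad2\beta'-1=-\frac{(a+c)(b+d)}4 .$$
Numbers in $[-1,1]$ satisfy $|a+c|\le1+ac$ and $|b+d|\le1+bd$. Hence
$$2\beta'-1\le\frac{(1+ac)(1+bd)}4\le(1-\alpha')^2 .$$
The inequality persists for $\alpha\le\alpha'$ and $\beta\le\beta'$. □

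**Corollary 1.** *If $(\alpha,\beta)\in\mathcal R$, every $\delta$-spread instance has an $(\alpha-2\sqrt\delta,\ \beta-2\sqrt\delta)$-approximate cut. If $(\alpha,\beta)\in[0,1]^2\setminus\mathcal R$, then for every $\delta>0$ some $\delta$-spread instance has no $(\alpha,\beta)$-approximate cut. In particular, the best common ratio tends to $2-\sqrt2$ as $\delta\to0$.*

**Proof.** For the first claim, apply Lemma 3 to optimal cuts and then Lemma 1. For the second, use Proposition 1, exchanging the criteria if necessary. On the diagonal, $\mathcal R$ is defined by $\alpha\le2-\sqrt2$. □

For example, $(5/8,1/2)\in\mathcal R$. On general instances a ratio above $1/2$ for one criterion allows no positive ratio for the other: put the weight on two sides of a triangle and the length on the third.

Since $\delta\ge2/|V|$, **Blend** runs in polynomial time apart from its calls to **Al**. It thus attains $\mathcal R$ efficiently, up to $4\sqrt\delta$, whenever each criterion separately can be optimized efficiently. The next two sections deal with the general case.

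## 4. A randomized approximation algorithm

In this section there are $r\ge2$ criteria $w^1,\dots,w^r$ and no hypothesis on degrees. Put
$$\varphi_r=\arccos\Big(\frac{-1}{2^r-1}\Big),\qquad\rho_r=\frac{\varphi_r}\pi>\frac12+\frac1{\pi(2^r-1)} .$$
Thus $\rho_2=0.60817\ldots$ and $\rho_3=0.5456\ldots$

A symmetric difference of cuts is a product of signs. The algorithm **Tensor** (Table 2) forms the corresponding products on the vectors of the relaxation in [5], and rounds only once.

**Table 2.** The algorithm **Tensor**

| | |
|---|---|
| Input | $G$, the criteria $w^1,\dots,w^r$, and $\varepsilon>0$ |
| Step 1 | For each $i$, find unit vectors $y^i_v$ with $U_i:=\sum_{uv}w^i_{uv}(1-\langle y^i_u,y^i_v\rangle)/2\ge(1-\varepsilon)OPT_i$ |
| Step 2 | Put $z_v=(2^r-1)^{-1/2}\bigoplus_{\emptyset\ne I\subseteq\{1,\dots,r\}}\bigotimes_{i\in I}y^i_v$ |
| Step 3 | Split the unit vectors $z_v$ by a uniformly random hyperplane through the origin |

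**Theorem 2.** *For fixed $r\ge2$ and $\varepsilon>0$, **Tensor** runs in polynomial time, and its cut has expected value at least $\rho_rU_i\ge(1-\varepsilon)\rho_r\,OPT_i$ on every criterion $i$.*

**Proof.** Step 1 is the semidefinite program of [5]. Fix an edge $uv$ and put $c_j=(1-\langle y^j_u,y^j_v\rangle)/2\in[0,1]$. For each $i$,
$$\langle z_u,z_v\rangle=\frac{2^r\prod_j(1-c_j)-1}{2^r-1}\le\frac{2^r(1-c_i)-1}{2^r-1}=1-c_i(1-\cos\varphi_r).$$
So the angle between $z_u$ and $z_v$ is at least the angle $\varphi\in[0,\varphi_r]$ defined by $1-\cos\varphi=c_i(1-\cos\varphi_r)$.

The function $s/(1-\cos s)$ decreases wherever $\tan(s/2)<s$. This holds on $(0,2\pi/3]$, by convexity and because $\sqrt3<2\pi/3$. Since $\varphi_r<2\pi/3$, we get $\varphi\ge c_i\varphi_r$. The probability that the edge is cut is its angle divided by $\pi$, hence at least $\rho_rc_i$. Multiply by $w^i_{uv}$ and sum over the edges. □

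The excess $\rho_r-1/2$ is at least $2/\pi$ times the largest excess that any distribution can guarantee. To see this, take the complete graph on $\{0,1\}^r$ and assign each edge to the first coordinate in which its ends differ. Each criterion is bipartite, while a cut contains at most a fraction $\frac12+\frac1{2(2^r-1)}$ of all edges.

## 5. A deterministic polynomial-time algorithm

We return to two criteria. The next lemma turns a distribution on two cuts into one fractional cut that keeps half of the gain over a uniformly random cut. The rotation in its proof is the one behind the rank-one decomposition of Sturm and Zhang [10].

**Lemma 4.** *Let $x,y$ be cuts and $p\in[0,1]$. Put $\bar W=pW(x)+(1-p)W(y)$, and define $\bar L$ likewise. For some angle $\phi$, the vector*
$$\xi_\phi=\sqrt p\,\cos\phi\cdot x+\sqrt{1-p}\,\sin\phi\cdot y$$
*is a fractional cut with $W(\xi_\phi)\ge w(E)/4+\bar W/2$ and $L(\xi_\phi)\ge l(E)/4+\bar L/2$.*

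**Proof.** By the Cauchy–Schwarz inequality, $\xi_\phi\in[-1,1]^V$ for all $\phi$. Every quadratic form $Q$ satisfies $Q(\xi_\phi)+Q(\xi_{\phi+\pi/2})=pQ(x)+(1-p)Q(y)$. Taking $Q=W-w(E)/2$ gives
$$W(\xi_\phi)+W(\xi_{\phi+\pi/2})=w(E)/2+\bar W,$$
and the analogous identity holds for $L$. The difference $W(\xi_\phi)-W(\xi_{\phi+\pi/2})$ takes opposite values at $0$ and $\pi/2$, so it vanishes at some $\phi$. Both $\xi_\phi$ and $\xi_{\phi+\pi/2}$ then meet the bound on $W$, and one of them meets the bound on $L$. □

We use the derandomization of Mahajan and Ramesh [9] in the following form. Given unit vectors on the vertices, non-negative edge weights and a fixed $\varepsilon'>0$, one can find in deterministic polynomial time a cut whose weight is at least the expected weight of the random hyperplane cut, minus $\varepsilon'$ times the total weight.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that returns a $(0.554-2\sqrt\delta,\ 0.554-2\sqrt\delta)$-approximate cut on every $\delta$-spread instance.*

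**Proof.** Fix a small $\varepsilon\le1/3$ and a large integer $N$. Run Steps 1 and 2 of **Tensor**, and scale the criteria so that $U_1=U_2=1$. Then $w(E)$ and $l(E)$ lie in $[1,3]$.

For each $\lambda\in\{0,1/N,\dots,1\}$, apply [9] to the vectors $z_v$ and the weights $\lambda w+(1-\lambda)l$. By Theorem 2 this gives a cut $x^\lambda$ with
$$\lambda W(x^\lambda)+(1-\lambda)L(x^\lambda)\ge\rho_2-1/N .$$

We claim that some distribution on at most two of these cuts has $\bar W,\bar L\ge\rho_2-4/N$. If $W(x^0)\ge L(x^0)$, take $x^0$. If $W(x^1)\le L(x^1)$, take $x^1$. Otherwise $W-L$ changes sign between $x^\lambda$ and $x^{\lambda+1/N}$ for some $\lambda$. Mix these two cuts so that $\bar W=\bar L$. Since $|W-L|\le3$, both cuts have $\lambda W+(1-\lambda)L\ge\rho_2-4/N$, and the claim follows.

Lemma 4 now gives a fractional cut with ratio at least
$$(1-\varepsilon)\Big(\frac14+\frac{\rho_2}2-\frac2N\Big)$$
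on both criteria. Here $1/4+\rho_2/2>0.55408$. For suitable constants $\varepsilon$ and $N$, a search for the two coefficients of $\xi_\phi$ on a fixed fine grid therefore gives ratio at least $0.554$. Round the result by Lemma 1. □

## 6. Small weights without a bound on the degrees

Call an instance *$\eta$-fine* if $w_e\le\eta\,w(E)$ and $l_e\le\eta\,l(E)$ for every edge. Such an instance may contain large stars. The barrier $1/2$ still falls, but $2-\sqrt2$ is no longer attainable.

**Theorem 4.** *There is $\eta>0$ such that every $\eta$-fine instance has a $(0.516,0.516)$-approximate cut. For every $\eta>0$, some $\eta$-fine instance has no cut with both ratios above $(1+2\sqrt2)/7=0.5469\ldots$*

**Proof.** Let $H$ be the set of vertices that are not $\delta$-light. Then $|H|\le4/\delta$, so the edges inside $H$ carry at most a fraction $8\eta/\delta^2$ of each total. Delete them. In the remaining instance we find a fractional cut, equal to $\pm1$ on $H$, with both ratios at least $31/60>0.516$. Lemma 1, applied to the original instance, then proves the first claim once $\delta$ and then $\eta$ are chosen small enough.

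Let $R,S$ be optimal cuts of the remaining instance. Normalize and define $T,f,g,X,Y$ as in Lemma 3. We need $f,g\ge\kappa:=1/30$. By (2), the cut $S$ succeeds if $X\le-\kappa$, the cut $R$ succeeds if $Y\le-\kappa$, and $T$ succeeds if $X,Y\ge\kappa$. By symmetry we may therefore assume $|X|<\kappa$ and $Y>-\kappa$.

Let $h$ and $h'$ be the weight and the length of the edges meeting $H$. Among the other edges, let $a$ be the weight cut by $T$ and $b$ the weight not cut by $T$, so that $a+b+h=1$. Since $T$ cuts weight $(1+X)/2$, we have $b<31/60$ and $a+h>29/60$.

For $\sigma\in[0,1]$ and $s=\pm1$, obtain $x^{\sigma,s}$ from $S$ by multiplying by $\sigma$ the coordinates $v\notin H$ with $T_v=s$. Equivalently,
$$x^{\sigma,s}_v=\frac{1+\sigma}2S_v-s\,\frac{1-\sigma}2R_v\qquad(v\notin H). \tag{3}$$
Averaged over $s$, the edges avoiding $H$ contribute $-\sigma a+(1+\sigma^2)b/2$ to $f$. The edges meeting $H$ contribute $(1+\sigma)/2$ times their contribution to $f(S)$, which is $-X+a-b$. So the mean of $f(x^{\sigma,s})$ is
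$$\frac{1-\sigma}2(a-\sigma b)-\frac{1+\sigma}2X. \tag{4}$$
Every edge contributes non-negatively to $g$, and an edge cut by $T$ has at most one scaled end. Hence $g(x^{\sigma,s})\ge\sigma(1+Y)/2$ for both signs.

Take $\sigma=0.07$. Then $g>\kappa$, and we are done unless (4) is below $\kappa$. In that case
$$a<0.111+0.07\,b, \tag{5}$$
so $a<0.15$ and $h>0.33$.

If $h'\ge0.31$, take $x=1$ on $H$ and $x=-0.22$ elsewhere. Then both $f$ and $g$ are at least $0.31\cdot0.22-0.69\cdot0.22^2>\kappa$.

If $h'<0.31$, use (3) with $\sigma=0.71$ outside $H$, and put $x_u=-sR_u$ on $H$. For both signs, $g\ge\sigma^2(1-h')-h'>\kappa$. By (3), an edge meeting $H$ now contributes to $f$ on average $(1-\sigma)/2=0.145$ times its weight. Using (5), the mean of $f$ is at least
$$-0.71a+0.75b+0.145h=0.145-0.855a+0.605b>0.05>\kappa .$$
So one sign succeeds, which proves the first claim.

For the second claim, let $\tau=(6-2\sqrt2)/7$. It satisfies $1-2\tau=\tau^2/(4(1-\tau))$. Take a vertex $c$ and two sets $A,B$ of $n$ vertices. Give each pair in $A\times B$ weight and length $(1-\tau)/n^2$. Give each edge from $c$ to $A$ weight $\tau/n$ and length 0, and each edge from $c$ to $B$ length $\tau/n$ and weight 0. The instance is $\frac1n$-fine, and both optima equal 1.

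Consider a cut with $x_c=1$ and means $\mu,\nu$ on $A,B$. By symmetry let $\mu\le\nu$. We have $2L-1=-\nu(\tau+(1-\tau)\mu)$. If $\nu\ge0$, this is at most $1-2\tau$. If $\nu<0$, it is at most
$$|\nu|\big(\tau-(1-\tau)|\nu|\big)\le\frac{\tau^2}{4(1-\tau)}=1-2\tau .$$
Thus $L\le1-\tau=(1+2\sqrt2)/7$. □

**Corollary 2.** *Any two unweighted graphs on the same vertex set, each with sufficiently many edges, have a common cut whose size in each graph is at least $0.516$ times that of its maximum cut.*

**Proof.** If both graphs have at least $1/\eta$ edges, they form an $\eta$-fine instance. □

## 7. Concluding remarks

With two criteria, the best common ratio is $1/2$ for arbitrary weights, between $0.516$ and $0.547$ for vanishing edge weights, $2-\sqrt2$ for vanishing relative degrees, and $2/3$ for distributions over cuts. These four values are distinct.

The gain from small degrees is particular to two criteria. Take three large sets, with one complete bipartite criterion for each pair of them. If a cut has means $a,b,c$ on these sets, then $ab$, $bc$ and $ca$ cannot all be negative, so some ratio is at most $1/2$.

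Three gaps remain. For small degrees, the best polynomial-time ratio lies between $0.554$ and $2-\sqrt2$. For small edge weights, we do not know whether $(1+2\sqrt2)/7$ is the true value. Finally, the example giving that bound uses unequal weights, so for unweighted graphs with many edges we only know that the constant lies between $0.516$ and $2-\sqrt2$.
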